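\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newdefinition{remark}{Remark}
\newproof{proof}{Proof}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\begin{frontmatter}

\title{The price of greed in the randomized block subsampling Kaczmarz-Motzkin method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The randomized block subsampling Kaczmarz-Motzkin method draws $\beta$ rows of a linear system, discards the $d=\beta-\delta$ rows with the smallest residuals, and projects onto the other $\delta$. We determine how much slower it can be than projecting onto $\delta$ uniformly random rows. Suppose that the rows have unit norm, that $\beta>\delta\geq2$ are fixed, and that random blocks need $T$ iterations per digit. For tall systems, the worst-case count with greedy selection has exact order $T^{(2d^2+4d+1)/(3d+1)}$, so one discarded row can turn $T$ into $T^{7/4}$. For a fixed number $m$ of rows, the largest slowdown has order $m^d$ if $\beta\leq2\delta$ and is unbounded if $\beta>2\delta$.
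\end{abstract}

\begin{keyword}
Kaczmarz method; Motzkin method; greedy block selection; worst-case convergence rate
\MSC[2010] 65F10, 65F20
\end{keyword}
\end{frontmatter}

\section{Introduction}
Let
\begin{align}
Ax=b \label{eq:system}
\end{align}
be a consistent linear system with $A\in\mathbb{R}^{m\times n}$. We assume throughout that $A$ is standardized, that is, all its rows have Euclidean norm one. The Kaczmarz method \cite{K37} and its randomized version \cite{SV09} solve \eqref{eq:system} by projecting onto one equation at a time, while block methods project onto several. The simplest block rule picks a set $S$ of $\delta$ rows uniformly at random. We call it the randomized block Kaczmarz (RBK) method; the version in \cite{NT14} draws from a fixed partition instead. Its speed is governed by
\begin{align}
\mu(A)=\lambda_{\min}^{+}\big(\E[P_S]\big),\qquad P_S=A_S^{\dagger}A_S, \label{eq:mu}
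\end{align}
where $A_S$ consists of the rows in $S$ and $\lambda_{\min}^+$ is the smallest positive eigenvalue. After $k$ iterations, the expected squared error is at most $(1-\mu(A))^k$ times its initial value, and from a suitable start it is at least $(1-\mu(A))^{2k}$ times that value \cite{GR15}. So RBK needs about $1/\mu(A)$ iterations per digit. This number can be small even for a very ill-conditioned matrix, since nearly dependent rows together reveal directions that none of them sees alone; see \cite{NW13} and, for Gaussian sketches, \cite{DR24}.

In 2022, Zhang and Li \cite{ZL22} proposed the randomized block subsampling Kaczmarz-Motzkin (RB-SKM) method, which draws $\beta\geq\delta$ rows and keeps the $\delta$ with the largest residuals. It is designed to have the strengths of both random and greedy selection. It reduces to RBK for $\beta=\delta$, and to the sampling Kaczmarz-Motzkin (SKM) method \cite{DHN17} for $\delta=1$. Their analysis bounds the progress of one iteration through $\lambda_{\min}^+(A^TA)$ and a ratio of residual norms, as was done for related methods in \cite{HM21,ZL21}.

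The existing comparisons between greedy and random selection mostly favor greed. For single rows, SKM keeps the guarantee of uniform sampling for every $\beta$ and often improves on it \cite{DHN17,HM21}. Greedy blocks also tend to beat random ones in experiments on block coordinate descent \cite{NLS22}. Gower et al.\ \cite{GMMN21} proved that choosing the block with the longest step has a guarantee at least as good as that of any fixed distribution. However, their rule needs the step length of every candidate block, whereas RB-SKM only ranks individual rows. Tu et al.\ \cite{Tu17} showed that one block rule can be arbitrarily slower than another, but both of their rules are nonadaptive. To our knowledge, neither a guarantee in terms of $\mu(A)$ nor a separation from RBK has been published for blocks formed from the largest residuals.

In this paper, we compare RB-SKM with RBK at the same block size. The former inspects $d=\beta-\delta$ additional residuals before choosing its block. How much can this additional information hurt? For fixed $\beta>\delta\geq2$, Table~\ref{tab:main} gives the answer in terms of
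\begin{align}
\theta=\frac{2d+1}{3d+1},\qquad \gamma=1+d\theta=\frac{2d^2+4d+1}{3d+1}. \label{eq:exponents}
\end{align}
For $d=1,2,3$, the exponent $\gamma$ equals $7/4$, $17/7$, $31/10$. The loss arises because a row with a small residual may be needed in every productive block. We limit this effect by analyzing two consecutive iterations, and we construct systems with only $\delta+2$ unknowns on which the resulting bound is attained.

\begin{table}[ht]
\centering
\caption{Worst-case number of RB-SKM iterations per digit over standardized systems with $m$ rows and $\mu(A)\geq1/T$, for large $T$ and $m$. Constants depend only on $\beta$ and $\delta$.}
\label{tab:main}
\begin{tabular}{c c c}
\hline
Range of $T$ & $\beta\leq2\delta$ & $\beta>2\delta$\\ \hline
$T\leq m^{1/\theta}$ & $\Theta(T^{\gamma})$ & $\Theta(T^{\gamma})$\\
$m^{1/\theta}<T\leq m^2/C_1$ & $\Theta(Tm^d)$ & $\Theta\big(T(T/m)^{2d+1}\big)$\\
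$T\geq m^2$ & $O(Tm^d)$ & unbounded\\ \hline
\end{tabular}
\end{table}

Section~\ref{sec:upper} proves the convergence guarantee and relates it to earlier ones. Section~\ref{sec:lower} contains the matching examples, and Section~\ref{sec:conclusions} closes with a safeguard and the remaining questions.

\section{Convergence of the RB-SKM method}
\label{sec:upper}

We begin with notation. Let $[m]=\{1,\dots,m\}$, let $a_i^T$ be the $i$th row of $A$, and let $\|\cdot\|$ be the Euclidean norm. For $S\subseteq[m]$, put $\V_S=\operatorname{span}\{a_i:i\in S\}$, so that $P_S$ is the orthogonal projector onto $\V_S$. An $s$-set is a subset of $[m]$ of size $s$, and $J+i$ stands for $J\cup\{i\}$. We write $x^\star=A^\dagger b$ and $e^k=x^k-x^\star$, and $\E^k$ denotes expectation conditioned on the first $k$ iterations. The integers $\beta>\delta\geq2$ are fixed. All named constants, and those implied by $\lesssim$, $\gtrsim$ and $\asymp$, are positive and depend only on $\beta$ and $\delta$.

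The following lemma says that a given row is rarely much closer to the span of a few random rows than almost all other rows are. It is similar in spirit to Stone's counting lemma for nearest neighbors \cite{S77} and to the simplex inequalities for polar sines in \cite{LW09}.

\begin{lemma}
\label{lem:geometry}
Fix $h\in[m]$ and $1\leq s\leq m$. For an $s$-set $J$, let
$$\mathcal{N}(J)=\{w\in[m]:\dist(a_w,\V_J)\leq4s\dist(a_h,\V_J)\}.$$
If $0\leq L<m$, then at most $L\binom{m}{s-1}$ of the $s$-sets $J$ satisfy $|\mathcal{N}(J)|\leq L$.
\end{lemma}

\begin{proof}
Suppose that $|\mathcal{N}(J)|\leq L$. Some unit vector $a_w$ violates the defining inequality, so $\dist(a_h,\V_J)<1/4$. Write $a_h=\sum_{j\in J}\alpha_ja_j+a^{\perp}$ with $a^\perp\perp\V_J$. Then $\sum_j|\alpha_j|\geq3/4$, so we can choose $j\in J$ with $|\alpha_j|\geq1/(2s)$. Call $j$ the pivot of $J$, and put $J'=J\setminus\{j\}$ and $Q=I-P_{J'}$. The sum $Qa_h=\alpha_jQa_j+a^\perp$ is orthogonal, and hence
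\begin{align}
\|Qa_j\|\leq2s\|Qa_h\|. \label{eq:pivot}
\end{align}

Now fix an $(s-1)$-set $J'$, and let $\Omega$ be the set of all $j$ such that $|\mathcal{N}(J'+j)|\leq L$ and $J'+j$ is an $s$-set with pivot $j$. It suffices to prove $|\Omega|\leq L$. Put
$$D_j=\dist(a_h,\V_{J'+j})=\dist(Qa_h,\operatorname{span}\{Qa_j\}),$$
and let $j^*$ maximize $D_j$ over $\Omega$. We claim that $\Omega\subseteq\mathcal{N}(J'+j^*)$, which gives the bound.

Take $w\in\Omega$. The claim is clear if $Qa_w=0$. Otherwise $Qa_h\neq0$ by \eqref{eq:pivot}, and we write $Qa_w=\alpha Qa_h+\zeta$ with $\zeta\perp Qa_h$. By \eqref{eq:pivot}, $|\alpha|\leq2s$. Both $\|\zeta\|/\|Qa_w\|$ and $D_w/\|Qa_h\|$ equal the sine of the angle between $Qa_w$ and $Qa_h$, so $\|\zeta\|\leq2sD_w$. Therefore
$$\dist(a_w,\V_{J'+j^*})\leq|\alpha|D_{j^*}+\|\zeta\|\leq4sD_{j^*}.\qquad\Box$$
\end{proof}

Algorithm~\ref{alg:rbskm} restates the method of \cite{ZL22}. Ties are left unspecified there, and we break them uniformly at random. The sorting of all rows is only a device for the analysis; in practice one sorts the sample.

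\begin{algorithm}[ht]
\caption{The RB-SKM method \cite{ZL22}}
\label{alg:rbskm}
\begin{algorithmic}[1]
\STATE Input: $\delta<\beta\leq m$ and $x^0\in\operatorname{range}(A^T)$.
\FOR{$k=0,1,2,\dots$}
\STATE Order $[m]$ by increasing $|a_i^Tx^k-b_i|$, with ties in random order.
\STATE Draw a uniformly random $\beta$-set $\tau_k$.
\STATE Discard the first $d=\beta-\delta$ members of $\tau_k$ in this order, and call the rest $\I_k$.
\STATE Set $x^{k+1}=x^k+A_{\I_k}^\dagger(b_{\I_k}-A_{\I_k}x^k)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
The errors stay in $\operatorname{range}(A^T)$ and satisfy
$$e^{k+1}=(I-P_{\I_k})e^k,\qquad \|e^{k+1}\|^2=\|e^k\|^2-\|P_{\I_k}e^k\|^2.$$
Let $\mathcal{L}_k(\ell)$ consist of the first $\ell\geq d$ indices in the order of iteration $k$. A $\delta$-set $S$ that avoids $\mathcal{L}_k(\ell)$ is selected whenever $\tau_k$ consists of $S$ and $d$ members of $\mathcal{L}_k(\ell)$. So, given the past and the order,
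\begin{align}
\Prob(\I_k=S)\geq\pi_\ell:=\binom{\ell}{d}\Big/\binom{m}{\beta}\gtrsim\frac{\ell^d}{m^\beta}. \label{eq:select}
\end{align}
\end{remark}

To study two consecutive iterations, we relabel them as $0$ and $1$, scale so that $\|e^0\|=1$, and condition on the order used in iteration $0$. Put $g(S)=\|P_Se^0\|^2$ and
$$\Delta_0=\E[g(\I_0)],\quad \Delta_1=\E\|P_{\I_1}e^1\|^2,\quad \Delta_{1,h}=\E\big[\|P_{\I_1}e^1\|^2\mathbf{1}_{\{h\in\I_1\}}\big].$$
Thus $\E\|e^2\|^2=1-\Delta$ with $\Delta=\Delta_0+\Delta_1$. Let $G_h$ be the average of $g$ over the $\delta$-sets containing $h$. The next lemma shows that a row with large $G_h$ forces progress, however small its current residual is.

\begin{lemma}
\label{lem:twostep}
There is a constant $C_0$ such that $G_h\geq C_0/m$ implies
$$\Delta_0+m\Delta_{1,h}\gtrsim G_h^{2d+2}.$$
\end{lemma}

\begin{proof}
Put $s=\delta-1$. For $\rho\in(0,1]$, let $\mathcal{J}$ be the family of $s$-sets $J\not\ni h$ with $g(J+h)\geq\rho$, and let $q=q(\rho)=|\mathcal{J}|/\binom{m-1}{s}$. Since
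$$\int_0^1q(\rho)\,\mathrm{d}\rho=G_h=\int_0^1\frac{G_h}{2\sqrt\rho}\,\mathrm{d}\rho,$$
we can fix $\rho$ with $q\geq G_h/(2\sqrt\rho)$. Then
\begin{align}
q\geq G_h/2,\qquad \rho q^{2d+2}\geq(G_h/2)^{2d+2}. \label{eq:level}
\end{align}
Put $M=\binom{m}{s-1}$ and $\ell=\lfloor|\mathcal{J}|/(6M)\rfloor$. We have $m\geq qm\geq C_0/2$. So, for $C_0$ large enough, $\ell\asymp qm$ and $\beta\leq\ell\leq m/6$, and \eqref{eq:select} gives
\begin{align}
\ell M\pi_\ell\gtrsim q^{d+1}/m. \label{eq:count}
\end{align}

Let $B=\mathcal{L}_0(\ell)$. At most $\ell M$ members of $\mathcal{J}$ meet $B$, and by Lemma~\ref{lem:geometry} at most $3\ell M$ have $|\mathcal{N}(J)|\leq3\ell$. Hence at least $2\ell M$ members $J$ avoid $B$ and have $|\mathcal{N}(J)|>3\ell$. For each of them, put
$$\Lambda(J)=\{w\notin B\cup J:g(J+w)>\kappa^2\rho\},\qquad \kappa=\frac{1}{8\delta}.$$

First, suppose that at least $\ell M$ of these sets have $|\Lambda(J)|\geq\ell$. Then at least $\ell^2M/\delta$ distinct $\delta$-sets avoid $B$ and have $g>\kappa^2\rho$. By \eqref{eq:select} and \eqref{eq:count},
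$$\Delta_0\geq\kappa^2\rho\,\pi_\ell\,\ell^2M/\delta\gtrsim\rho q^{d+2}\geq\rho q^{2d+2},$$
and \eqref{eq:level} finishes this case.

Otherwise, at least $\ell M$ of these sets have $|\Lambda(J)|<\ell$. For each such $J$, there are at least $m-2\ell-s\geq m/2$ indices $w_0\notin B\cup J\cup\Lambda(J)$. This produces at least $\ell Mm/(2\delta)$ distinct $\delta$-sets $J+w_0$, all avoiding $B$. Suppose that $\I_0=J+w_0$ is one of them. Then $\|e^1-e^0\|\leq\kappa\sqrt\rho$, so
\begin{align}
\big|\,\|P_Se^1\|-\sqrt{g(S)}\,\big|\leq\kappa\sqrt\rho\quad\text{for all }S\subseteq[m]. \label{eq:stable}
\end{align}
Because $e^1\perp\V_J$, we also have
\begin{align}
|a_i^Te^1|=\|P_{J+i}e^1\|\dist(a_i,\V_J)\quad\text{for all }i\in[m]. \label{eq:residual}
\end{align}
Moreover, $\dist(a_h,\V_J)>0$, since $g(J)\leq g(\I_0)\leq\kappa^2\rho<g(J+h)$. The set $\mathcal{N}(J)\setminus(B\cup\Lambda(J))$ has more than $\ell$ members, and each member $w$ satisfies $g(J+w)\leq\kappa^2\rho$. For these $w$, \eqref{eq:stable} and \eqref{eq:residual} yield
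$$|a_w^Te^1|\leq8s\kappa\sqrt\rho\,\dist(a_h,\V_J)<(1-\kappa)\sqrt\rho\,\dist(a_h,\V_J)\leq|a_h^Te^1|.$$
Thus $h\notin\mathcal{L}_1(\ell)$, whatever the order of the ties.

At least $5\ell M$ sets $\widetilde J\in\mathcal{J}$ avoid $\mathcal{L}_1(\ell)$. Each block $\widetilde J+h$ is then selected in iteration $1$ with probability at least $\pi_\ell$, and by \eqref{eq:stable} it reduces the squared error by at least $(1-\kappa)^2\rho\geq\rho/2$. Therefore
$$\Delta_{1,h}\geq\frac{\ell Mm}{2\delta}\pi_\ell\cdot5\ell M\pi_\ell\cdot\frac{\rho}{2}\gtrsim\frac{\rho q^{2d+2}}{m},$$
and \eqref{eq:level} again finishes the proof. $\Box$
\end{proof}

We can now state the convergence guarantee. With $\theta$ and $\gamma$ as in \eqref{eq:exponents}, define
$$R(m,\mu)=\begin{cases}\mu^{\gamma}, & m\geq\mu^{-\theta},\\ \mu m^{-d}, & m<\mu^{-\theta}\text{ and }\beta\leq2\delta,\\ \mu(\mu m)^{2d+1}, & m<\mu^{-\theta}\text{ and }\beta>2\delta.\end{cases}$$
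The three expressions agree at $m=\mu^{-\theta}$, because $(1-\theta)(2d+1)=d\theta$.

\begin{theorem}
\label{th:upper}
There are constants $c_1$, $C_1$ and $m_0$ with the following property. Let $A$ be standardized with $m\geq m_0$ rows, and let $0<\mu\leq\mu(A)$. If $\beta\leq2\delta$ or $\mu m^2\geq C_1$, then the RB-SKM iterates satisfy
$$\E^k\|x^{k+2}-x^\star\|^2\leq\big(1-c_1R(m,\mu)\big)\|x^k-x^\star\|^2\quad\text{for all }k\geq0.$$
The condition $\mu m^2\geq C_1$ holds automatically when $m\geq\mu^{-\theta}$.
\end{theorem}

\begin{proof}
We have $2/3<\theta<1$. So $m\geq\mu^{-\theta}$ implies $\mu m^2\geq\sqrt m$, which proves the last assertion for $m_0\geq C_1^2$. It remains to show that $\Delta\gtrsim R(m,\mu)$. By \eqref{eq:mu}, the average of $g$ over all $\delta$-sets is at least $\mu$.

Assume first that $\mu m^2\geq C_1$. Summing Lemma~\ref{lem:twostep} over $h$ and using $\sum_h\Delta_{1,h}=\delta\Delta_1$, we get
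\begin{align}
\Delta\gtrsim\frac1m\sum_{h:\,G_h\geq C_0/m}G_h^{2d+2}. \label{eq:sum}
\end{align}
Put $\ell=\max\{d,\lceil m\mu^\theta\rceil\}$ and $H=\mathcal{L}_0(\ell)$. If the $\delta$-sets avoiding $H$ contribute at least $\mu/2$ to the average of $g$, then \eqref{eq:select} gives
$$\Delta_0\geq\pi_\ell\binom{m}{\delta}\frac\mu2\gtrsim\mu\Big(\frac{\ell}{m}\Big)^d\geq\mu^\gamma.$$
If not, the sets meeting $H$ contribute at least $\mu/2$, and so $\sum_{h\in H}G_h\geq\mu m/(2\delta)$. Let
$$G_*=\frac{\mu m}{4\delta\ell}\asymp\min\{\mu^{1-\theta},\mu m\}.$$
The indices $h\in H$ with $G_h<G_*$ contribute at most $\mu m/(4\delta)$ to this sum, so the others contribute at least that much. Also $mG_*\gtrsim\min\{m\sqrt\mu,\mu m^2\}$, so $G_*\geq C_0/m$ when $C_1$ is large enough. Hence \eqref{eq:sum} gives $\Delta\gtrsim\mu G_*^{2d+1}$. In either case,
$$\Delta\gtrsim\min\{\mu^\gamma,\mu(\mu m)^{2d+1}\}.$$
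This proves the theorem when $m\geq\mu^{-\theta}$ or $\beta>2\delta$.

Finally, assume that $\beta\leq2\delta$, that is, $d\leq\delta$. Fix a $\delta$-set $S$. It is disjoint from $\I_0$ with probability at least $1-\beta\delta/m\geq1/2$. On this event, choose a $d$-set $D\subseteq\I_0$. The rows in $D$ have zero residual at $x^1$. So, with conditional probability at least $1/\big(\binom m\beta\binom\beta d\big)$, the next sample is $S\cup D$ and exactly $D$ is discarded. Since $\|P_Se^1\|^2\geq g(S)/2-g(\I_0)$, summing over $S$ gives
$$\Delta_1\geq\frac{1}{\binom m\beta\binom\beta d}\sum_S\Big(\frac{g(S)}4-\Delta_0\Big)\geq\binom{m-\delta}{d}^{-1}\Big(\frac\mu4-\Delta_0\Big).$$
Adding $\Delta_0$, we obtain $\Delta\geq\mu/(4m^d)$, which covers the remaining case. $\Box$
\end{proof}

\begin{remark}[connection to SKM]
For $\delta=1$, the largest squared residual in the sample is at least the mean one. So each iteration reduces the expected squared error by at least the fraction $\mu(A)=\lambda_{\min}^+(A^TA)/m$, as in \cite{DHN17}. The loss in Table~\ref{tab:main} is therefore specific to blocks.
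\end{remark}

\begin{remark}[connection to the bound of Zhang and Li]
In \cite[Theorem 1]{ZL22}, the guaranteed relative decrease is $\delta\beta\lambda_{\min}^+(A^TA)/(\xi_km\lambda)$, where $\xi_k\geq\delta$ is a ratio of residual norms and $\lambda\geq1$ bounds the squared norms of the blocks. This can exceed $R(m,\mu)$ on well-conditioned systems. However, it tends to zero with $\lambda_{\min}^+(A^TA)$, while Theorem~\ref{th:upper} depends on $A$ only through $m$ and $\mu(A)$. On the matrices below, their decrease is $O(\varepsilon^2)$ and ours is independent of $\varepsilon$.
\end{remark}

\section{Worst-case examples}
\label{sec:lower}

We first describe a family of systems and follow the iterates on it, and then show that Theorem~\ref{th:upper} is sharp. The constant $m_0$ is enlarged where necessary.

\subsection{A family of linear systems}

Let $m\geq m_0$, and choose integers $1\leq U\leq W\leq m/(8\beta)$. Put
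$$u=U/m,\quad p=W/m,\quad N=m-U-W,\quad t_i=i/N,\quad v_i=(1,t_i,\dots,t_i^{\delta-1})^T.$$
For small $\varepsilon>0$, the matrix $A\in\mathbb{R}^{m\times(\delta+2)}$ is obtained by normalizing the following rows:
$$\begin{array}{ll}
N\text{ bulk rows} & (v_i^T,\ \varepsilon t_i^\delta,\ 0),\quad i=1,\dots,N,\\
W\text{ partner rows} & (0,\ -1,\ 1),\\
U\text{ hidden rows} & (0,\ -1,\ 1-\varepsilon^3).
\end{array}$$
We take $b=0$, so that $e^k=x^k$. Partner and hidden rows are called special. A block is \emph{mixed} if it contains both kinds of special rows, a \emph{reset} if it contains exactly one kind, and \emph{bulk} otherwise.

Only mixed blocks will make real progress. The bulk blocks cause a slow drift which keeps the hidden residuals below the partner residuals. A reset interrupts this ordering, but only briefly.

For $y\in\mathbb{R}^\delta$, let $f_y(t)=t^\delta+\sum_{j=1}^\delta y_jt^{j-1}$. For a set $F$ of at most $\delta$ bulk indices, let $\Pi_F$ be the orthogonal projection onto the affine space $\{y:f_y(t_i)=0,\ i\in F\}$. This space contains the coefficient vector of $t^{\delta-|F|}\prod_{i\in F}(t-t_i)$, whose norm is at most $Y=2^\delta$. Hence
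\begin{align}
\|\Pi_Fy\|^2\leq\|y\|^2+Y^2. \label{eq:growth}
\end{align}
If $|F|=\delta$, the space is this single point, so $\|\Pi_Fy\|\leq Y$ and the last coordinate of $\Pi_Fy$ is $-\sum_{i\in F}t_i$.

We start from a vector in
$$\mathcal{X}=\{(\varepsilon y^0,1,1):\|y^0\|\leq2Y\}.$$
Put $z^0=0$. As long as no mixed block occurs, let $F_k$ be the set of bulk indices in $\I_k$, and define
\begin{align}
y^{k+1}=\Pi_{F_k}y^k,\qquad z^{k+1}=\begin{cases}z^k+(y^{k+1})^T(y^{k+1}-y^k), & \I_k\text{ bulk},\\ 0, & \I_k\text{ a reset}.\end{cases} \label{eq:limit}
\end{align}
Here and below, the constants in $O(\cdot)$ may depend on $m$ and on a horizon $K$.

\begin{lemma}
\label{lem:dynamics}
Fix $m,U,W$ and $K$. For all sufficiently small $\varepsilon$, the matrix $A$ has full column rank and $\mu(A)\geq up$. Moreover, for every $e^0\in\mathcal{X}$, every $k\leq K$ and every sequence $\I_0,\dots,\I_{k-1}$ without mixed blocks,
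\begin{align}
e^k=\big(\varepsilon y^k+O(\varepsilon^2),\ \phi^k,\ \psi^k\big),\quad \phi^k=1+O(\varepsilon^2),\quad \psi^k-\phi^k=\varepsilon^2z^k+O(\varepsilon^3), \label{eq:expansion}
\end{align}
and the following statements hold.
\begin{enumerate}
\item[(a)] $\|e^k\|^2\geq\frac12\|e^0\|^2$.
\item[(b)] With at most $\delta$ exceptions, every bulk row has a strictly larger absolute residual than all special rows.
\item[(c)] If $z^k\geq1$, the hidden rows have a strictly smaller absolute residual than the partner rows.
\end{enumerate}
\end{lemma}

\begin{proof}
A uniform $\delta$-set $S$ is bulk with probability at least $3/4$, and then $P_S\to\operatorname{diag}(I_\delta,0)$ as $\varepsilon\to0$. It is mixed with probability at least $2up$, and then $P_S\succeq\operatorname{diag}(0,I_2)$. Hence $\E[P_S]\succeq up\,I$ for small $\varepsilon$, which proves the first assertion.

We prove \eqref{eq:expansion} by induction. Let $V$ be the matrix with rows $v_i^T$ and let $\hat t$ be the vector with entries $t_i^\delta$, for $i\in F_k$. As a Vandermonde matrix, $V$ has full row rank. The Gram matrix of the distinct unnormalized rows of $\I_k$ is $\operatorname{diag}(VV^T,2)+O(\varepsilon)$, where the entry $2$ is present only for a reset and $V$ may be empty. The inner products of these rows with $e^k$ are $\varepsilon(Vy^k+\hat t)+O(\varepsilon^2)$ for the bulk rows and $O(\varepsilon^2)$ for the special row. So, in $P_{\I_k}e^k$, the special row has coefficient $O(\varepsilon^2)$ and the bulk rows have coefficients
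$$\alpha=\varepsilon(VV^T)^{-1}(Vy^k+\hat t)+O(\varepsilon^2).$$
This gives the first two relations in \eqref{eq:expansion} for $k+1$. After a reset, $\psi^{k+1}-\phi^{k+1}$ equals $0$ or $\varepsilon^3\psi^{k+1}$, as required. For a bulk block, $V$ is invertible and $\hat t=-Vy^{k+1}$. So $\psi-\phi$ increases by
$$\varepsilon\hat t^{\,T}\alpha=\varepsilon^2(y^{k+1})^T(y^{k+1}-y^k)+O(\varepsilon^3),$$
in agreement with \eqref{eq:limit}. All estimates are uniform, since $y^0$ is bounded and there are finitely many block sequences.

Statement (a) is immediate from \eqref{eq:expansion}. For (b), each of the $\delta$ complex roots of $f_{y^k}$ is at distance less than $1/(2N)$ from at most one node. At all other nodes, $|f_{y^k}(t_i)|\geq(2N)^{-\delta}$. The corresponding absolute residuals are at least $\varepsilon(2N)^{-\delta}/\sqrt{\delta+1}-O(\varepsilon^2)$, whereas the special residuals are $O(\varepsilon^2)$. For (c), the partner residual is $(\psi^k-\phi^k)/\sqrt2\geq\varepsilon^2/2$, and the hidden residual is obtained from it by subtracting $\varepsilon^3/\sqrt2+O(\varepsilon^5)$. $\Box$
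\end{proof}

Next we show that mixed blocks are rare. Let $\chi=1$ if $U+\delta>d$ and $\chi=0$ otherwise, and put
$$\omega=\chi\,u^{d+1}p+up^{2d+2}.$$

\begin{lemma}
\label{lem:survival}
There are constants $c_3\leq1$ and $C_3$ with the following property. If $C_3\omega<1$ and $\varepsilon$ is as in Lemma~\ref{lem:dynamics}, then for every $e^0\in\mathcal{X}$ and $k\leq K$, the RB-SKM method satisfies
$$\Prob(\text{none of }\I_0,\dots,\I_{k-1}\text{ is mixed})\geq c_3(1-C_3\omega)^k.$$
\end{lemma}

\begin{proof}
Condition on a history of length $k<K$ without mixed blocks. Call a row low if it is special or is one of the exceptions in Lemma~\ref{lem:dynamics}(b). There are at most $2W+\delta\lesssim pm$ low rows. If a special row is retained, all $d$ discarded rows must be low. Thus a reset requires $d+1$ low rows in the sample, and a mixed block requires a hidden row and $d+1$ other low rows. A union bound gives
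\begin{align}
\Prob(\I_k\text{ is a reset})\lesssim p^{d+1},\qquad \Prob(\I_k\text{ is mixed})\lesssim up^{d+1}. \label{eq:general}
\end{align}
If $z^k\geq1$ and a hidden row is retained, then by Lemma~\ref{lem:dynamics}(c) every discarded row is hidden or exceptional. There are at most $U+\delta\lesssim um$ such rows. A mixed block requires $d+1$ of them and a partner row, so
\begin{align}
\Prob(\I_k\text{ is mixed})\lesssim\chi\,u^{d+1}p\quad\text{if }z^k\geq1. \label{eq:cold}
\end{align}

To control the time spent in $\{z^k<1\}$, define
$$\Psi_k=\max\{3+\|y^k\|^2-2z^k,\ 0\}.$$
Then $\Psi_0\leq3+4Y^2$, and $z^k<1$ implies $\Psi_k>1$. For a bulk block, \eqref{eq:limit} gives
$$\Psi_{k+1}=\max\{\Psi_k-\|y^{k+1}-y^k\|^2,\ 0\}.$$
For a reset, \eqref{eq:growth} gives $\Psi_{k+1}\leq3+\|y^k\|^2+Y^2$. If $k=0$ or the preceding block was a reset, then $\Psi_k=3+\|y^k\|^2$; otherwise $\|y^k\|\leq Y$. So a reset increases $\Psi$ by at most $3+2Y^2$.

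Let $\sigma=1/\big(16\binom\beta\delta\big)$. By exposing its last element after the others, we see that a uniform $\delta$-set is bulk and has node sum within $\sigma$ of a given number with probability at most $(2\sigma N+1)/(m-\delta+1)\leq4\sigma$. So, with probability at least $3/4$, no bulk $\delta$-subset of $\tau_k$ has node sum within $\sigma$ of the negative of the last coordinate of $y^k$. With probability at least $3/4$, the sample contains no special row. Consequently, with probability at least $1/2$, the block is bulk and $\|y^{k+1}-y^k\|\geq\sigma$. If $z^k<1$, this decreases $\Psi$ by at least $\sigma^2$.

Let $X_k=\exp(-\nu\Psi_k)$ if none of $\I_0,\dots,\I_{k-1}$ is mixed, and $X_k=0$ otherwise. Using $\exp(-t)\geq1-t$, we get on $\{X_k>0\}$ that
$$\frac{\E^k[X_{k+1}]}{X_k}\geq1-\Prob(\I_k\text{ is mixed})-\nu(3+2Y^2)\Prob(\I_k\text{ is a reset})+\frac{\nu\sigma^2}{2}\mathbf{1}_{\{z^k<1\}}.$$
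Choose $\nu\asymp up^{d+1}$ so large that $\nu\sigma^2/2$ exceeds the second bound in \eqref{eq:general}. By \eqref{eq:general} and \eqref{eq:cold}, the right-hand side is then at least $1-C_3\omega$, whatever the value of $z^k$. The required probability is at least $\E[X_k]\geq X_0(1-C_3\omega)^k$, and $X_0\gtrsim1$. $\Box$
\end{proof}

\subsection{Sharpness of the convergence rate}

The next bound holds for one fixed matrix and all $k$, so it also limits the asymptotic rate.

\begin{theorem}
\label{th:lower}
There are constants $c_2\leq1/2$, $C_2$ and $\mu_0\leq1/(2C_2)$ with the following property. For every $0<\mu\leq\mu_0$ and every $m\geq\mu^{-1/2}$, there are a standardized system with $A\in\mathbb{R}^{m\times(\delta+2)}$ and $\mu(A)\geq\mu$, and an initial vector $x^0\neq x^\star$, such that
$$\E\|x^k-x^\star\|^2\geq c_2\big(1-C_2R(m,\mu)\big)^k\|x^0-x^\star\|^2\quad\text{for all }k\geq0.$$
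\end{theorem}

\begin{proof}
If $m\geq\mu^{-\theta}$, take $U=\lceil m\mu^\theta\rceil$ and $W=(d+1)\lceil m\mu^{1-\theta}\rceil$. Then $u\asymp\mu^\theta$ and $p\asymp\mu^{1-\theta}$, so $\omega\lesssim\mu^\gamma$. If $m<\mu^{-\theta}$, take $U=1$ and $W=(d+1)\lceil\mu m^2\rceil$. Then $p\asymp\mu m$ and
$$\omega\lesssim\chi\,\mu m^{-d}+\mu(\mu m)^{2d+1}.$$
Here $\chi=1$ exactly when $\beta\leq2\delta$, and $(\mu m)^{2d+1}\leq m^{-d}$. In all cases, we therefore have
$$0<\omega\lesssim R(m,\mu)\leq\mu,\qquad up\geq\mu,\qquad U\leq W,\qquad p\lesssim\mu^{1-\theta}.$$
For $\mu_0$ small enough, $m\geq m_0$, $W\leq m/(8\beta)$ and $2C_3\omega<1$.

Choose $K\geq2$ so large that
\begin{align}
(1-C_3\omega)^K\leq\frac{c_3}{2}\binom m\beta^{-2}, \label{eq:K}
\end{align}
and then choose $\varepsilon$ sufficiently small for this $K$. Starting from any $e^0\in\mathcal{X}$, consider the following event: none of the first $K-2$ blocks is mixed, the next sample contains only bulk rows, and the last sample consists of $d+1$ partner rows and $\delta-1$ bulk rows. By Lemma~\ref{lem:survival} and \eqref{eq:K}, its probability is at least $2(1-C_3\omega)^{2K}$.

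On this event, the last block is a reset containing a partner row, so $\phi^K=\psi^K$ exactly. Also $\|y^{K-1}\|\leq Y$, and hence $\|y^K\|\leq\sqrt2\,Y$ by \eqref{eq:growth}. By Lemma~\ref{lem:dynamics}, $e^K$ is a positive multiple of an element of $\mathcal{X}$, and $\|e^K\|^2\geq\frac12\|e^0\|^2$. The method is Markovian and commutes with scaling of the error, so this argument can be repeated.

Write $k=jK+i$ with $0\leq i<K$. We use the above event $j$ times, and Lemmas~\ref{lem:dynamics}(a) and \ref{lem:survival} for the last $i$ iterations. This gives
$$\E\|e^k\|^2\geq(1-C_3\omega)^{2jK}\cdot\frac{c_3}2(1-C_3\omega)^i\|e^0\|^2\geq\frac{c_3}2(1-2C_3\omega)^k\|e^0\|^2.$$
Since $\omega\lesssim R(m,\mu)$, the theorem follows after decreasing $\mu_0$ if necessary. $\Box$
\end{proof}

When $\beta>2\delta$, the condition $\mu m^2\geq C_1$ in Theorem~\ref{th:upper} is necessary up to the value of the constant.

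\begin{theorem}
\label{th:unbounded}
Let $\beta>2\delta$ and $m\geq m_0$. For every $K$, there are a standardized system with $A\in\mathbb{R}^{m\times(\delta+2)}$ and $\mu(A)\geq m^{-2}$, and an initial vector $x^0\neq x^\star$, such that every run of the RB-SKM method satisfies
$$\|x^K-x^\star\|^2\geq\tfrac12\|x^0-x^\star\|^2.$$
\end{theorem}

\begin{proof}
Take $U=W=1$, $e^0\in\mathcal{X}$ and $\varepsilon$ as in Lemma~\ref{lem:dynamics}. Suppose that $\I_k$, with $k<K$, is the first mixed block. It contains both special rows, so by part (b) of that lemma all $d$ discarded rows are among the at most $\delta$ exceptional bulk rows. This is impossible, since $d>\delta$. Part (a) now gives the result. $\Box$
\end{proof}

Combining Theorems~\ref{th:upper} and \ref{th:lower} with the monotonicity of $\|e^k\|$ gives the iteration complexity.

\begin{corollary}
Let $\mu$ be sufficiently small, $\mu m^2\geq C_1$ and $0<\eta\leq c_2^2$. Over all standardized systems with $m$ rows and $\mu(A)\geq\mu$, and all $x^0\in\operatorname{range}(A^T)$, the largest number of RB-SKM iterations needed to reach $\E\|e^k\|^2\leq\eta\|e^0\|^2$ is
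$$\Theta\big(R(m,\mu)^{-1}\log(1/\eta)\big).$$
\end{corollary}

\begin{remark}[connection to RBK]
RBK needs at most $\lceil\mu^{-1}\log(1/\eta)\rceil$ iterations on each of these systems. If $\beta\leq2\delta$, then $R(m,\mu)\geq\mu m^{-d}$ for every $\mu$, and Theorem~\ref{th:lower} with $\mu=m^{-2}$ attains this order. So the largest slowdown for fixed $m$ has order $m^d$. If $\beta>2\delta$, it is unbounded by Theorem~\ref{th:unbounded}. The threshold appears because the $\delta$ equations just solved have zero residuals, and they can fill all $d$ discarded places exactly when $d\leq\delta$.
\end{remark}

\begin{remark}[one iteration is not enough]
For small $\mu$ and $m\geq1/\mu$, take $U=\lceil16\beta\mu m\rceil$ and $W=\lfloor m/(8\beta)\rfloor$, so that $\mu(A)\geq\mu$. The error $(0,1,1+\varepsilon^2)$ has the form \eqref{eq:expansion} with $y=0$ and $z=1$. By the argument for \eqref{eq:cold}, its block is mixed with probability $\lesssim\mu^{d+1}$, and every other block reduces the squared error by $O(\varepsilon^2)$. Since $\gamma<d+1$, no bound on the Euclidean progress of a single iteration that holds at every point can yield Theorem~\ref{th:upper}.
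\end{remark}

\section{Concluding remarks}
\label{sec:conclusions}

For blocks of at least two rows, selection by residual size does not preserve the rate of uniform sampling. On tall systems it raises the iteration count to the power $\gamma$ in the worst case, and to no higher power. Our examples are ill-conditioned and contain repeated rows, so they do not conflict with the good performance reported in \cite{ZL22}. The loss can also be avoided. If each iteration uses a uniform $\delta$-set with probability $1/2$ and the RB-SKM block otherwise, its expected progress at every point is at least half that of the better rule.

We have not determined how the constants grow with $\beta$ and $\delta$. For $\beta\leq2\delta$ and $T>m^2$, we proved only the upper bound in Table~\ref{tab:main}. For $\beta>2\delta$, the value of $T$ at which the iteration count becomes unbounded is located only up to a constant factor.

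\end{document}
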